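# The Limits of Convexity in Multi-Task Feature Learning with Mixed Norms

Claude

*Autonomous unpublished manuscript*

**Summary.** Argyriou, Evgeniou and Pontil showed that learning orthonormal features for several tasks under a $(2,1)$-norm penalty is equivalent to a convex problem. We determine how much of this equivalence survives under an arbitrary $(r,p)$-norm. For all $r,p\in[1,\infty]$, every input dimension $d$ and every number of tasks $T$, we find the largest ratio $\Phi$ between the induced regularizer and its convex envelope, up to absolute constants. For $p=1$, fixed $r$ and $d=T=n$, it has order $n^{1/r-1/2}$ if $r\le2$, order $(\log n)^{1/2-1/r}$ if $2<r<\infty$, and order $\log n$ if $r=\infty$. The envelope solves the learning problem within a factor of order $\Phi^2$ in the objective, and no convex regularizer chosen independently of the data has a better worst-case guarantee. The lower bound needs only the square loss and one example per task. For strictly convex regularizers it holds along the whole regularization path. We also find the exact order of the loss in the representer theorem.

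**Key words:** Convex Relaxation, Lower Bounds, Mixed Norms, Multi-Task Learning, Representer Theorem.

## 1 Introduction

We ask how far the convex approach to multi-task feature learning of [1] can be extended. In that approach the matrix of task parameters is written as $W=UA$. The orthogonal matrix $U$ holds the features, and each row of $A$ holds the coefficients of one feature in all the tasks. The penalty is built from the sum of the 2-norms of the rows. Two theorems of [1] make the method practical. Minimizing over $U$ leaves a convex function of $W$, the trace norm, and the solutions lie in the span of the inputs, so that kernels can be used.

The 2-norm across the tasks is one modeling choice among many. The $\infty$-norm makes a feature free for all tasks once one task has paid for it [12]. The 1-norm lets each task use its own few features, as in independent component and sparse coding models [10, 16]. Intermediate norms adjust the strength of the coupling [14]. With prescribed features, all these choices give convex problems. The final section of [1] asks which other models with *learned* features admit a convex reformulation. We answer a quantitative form of this question for orthonormal features and the full family of mixed $(r,p)$-norms.

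Our contributions are the following.

- We compute, up to absolute constants, the worst-case ratio $\Phi$ between the regularizer induced by the $(r,p)$-norm and its convex envelope.
- We show that every data-independent convex regularizer can lose a factor of order $\Phi^2$ in the objective, on a least squares problem with one example per task.
- We show that the envelope attains this factor. For $p=1$ and $r\ge2$, so does a small modification of the convex problem of [1].
- We compute the order $\Psi^2$ of the worst-case loss caused by restricting the solution to the span of the inputs.

Table 1 displays a special case. The two sides of $r=2$ behave very differently. Moreover, for $2<r<\infty$, the sparsest choice $p=1$ is the only one for which the ratio is unbounded.

**Table 1.** Orders of growth for fixed $r,p$ and $d=T=n\to\infty$.

| | $\Phi$ for $p=1$ | $\Phi$ for $p>1$ | $\Psi$ |
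|---|---|---|---|
| $1\le r<2$ | $n^{1/r-1/2}$ | $n^{1/r-1/2}$ | $n^{1/r-1/2}$ |
| $r=2$ | $1$ | $1$ | $1$ |
| $2<r<\infty$ | $(\log n)^{1/2-1/r}$ | $1$ | $1$ |
| $r=\infty$ | $\log n$ | $\sqrt{\log n}$ | $\sqrt{\log n}$ |

Section 2 sets up the problem. Section 3 states the main theorem and reduces it to two propositions, which are proved in Sections 4 and 5. Section 6 treats the representer theorem, and Section 7 discusses related work and the scope of the results.

## 2 Learning Orthonormal Features with Mixed Norms

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathbf O^d$ for the orthogonal group. A matrix $A$ has rows $a^i$ and columns $a_t$, and
$$\|A\|_{r,p}:=\big\|(\|a^i\|_r)_i\big\|_p,\qquad \|A\|_{\rm col}:=\big\|(|a_t|)_t\big\|_r .$$
The exponent conjugate to $p$ is $p'$, so $p'=\infty$ when $p=1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants. In particular, these constants do not depend on $r,p,d$ or $T$.

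### 2.2 Problem Formulation

Task $t\in\{1,\dots,T\}$ comes with finitely many examples $(x_{ti},y_{ti})\in\mathbb R^d\times\mathbb R$. For a nonnegative loss $L$ and $W\in\mathbb R^{d\times T}$, let
$$\mathrm{Err}(W):=\sum_t\sum_i L(y_{ti},\langle w_t,x_{ti}\rangle).$$
Given $\gamma>0$, we consider the minimization of $\mathrm{Err}(UA)+\gamma\|A\|_{r,p}^2$ over $U\in\mathbf O^d$ and $A\in\mathbb R^{d\times T}$. This amounts to minimizing
$$\mathcal E(W):=\mathrm{Err}(W)+\gamma\,\Omega(W)^2,\qquad \Omega(W):=\min_{U\in\mathbf O^d}\|U^\top W\|_{r,p}.\tag{1}$$
We write $\Omega_p$ when the value of $p$ needs to be shown. The problem studied in [1] is the case $(r,p)=(2,1)$.

The convex envelope of $\Omega$ is the norm
$$\Omega^{**}(W)=\inf\Big\{\sum_j\Omega(W_j):W=\sum_jW_j\Big\},$$
whose unit ball is the convex hull of $\{\Omega\le1\}$. For $p=1$ it is the infimum of $\sum_j\|z_j\|_r$ over all representations $W=\sum_ju_jz_j^\top$ with unit vectors $u_j$. In that case $\Omega/\Omega^{**}$ measures the cost of requiring the features to be orthogonal.

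If $r=2$, then $\Omega$ is convex for every $p$ (compare [3]). Indeed, by the Schur–Horn theorem, the squared row norms of $U^\top W$ range over the vectors majorized by the spectrum of $WW^\top$. So $\Omega$ is the Schatten $p$-norm for $p\le2$, and it is $d^{1/p-1/2}\|\cdot\|_F$ for $p\ge2$.

Our results involve the quantities
$$n:=\min\{d,T\},\qquad q:=\min\{r,\ d,\ 1+\log T\},$$
which satisfy $1\le q\le n$, and
$$\Phi:=\begin{cases}n^{1/r-1/2}&\text{if }r<2,\\[3pt] \sqrt q\,\big(\min\{p',\ \log(en/q)\}\big)^{1/2-1/r}&\text{if }r\ge2.\end{cases}\tag{2}$$

## 3 The Best Convex Approximation

We now state the main result.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for all $d,T\ge1$, $r,p\in[1,\infty]$ and $\gamma>0$.*

*(a) We have $\max_{W\ne0}\Omega(W)/\Omega^{**}(W)\asymp\Phi$.*

*(b) For any data and any nonnegative loss, every minimizer $\hat W$ of $\mathrm{Err}+\gamma(\Omega^{**})^2$ satisfies $\mathcal E(\hat W)\lesssim\Phi^2\inf\mathcal E$.*

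*(c) Let $L$ be the square loss and let $R:\mathbb R^{d\times T}\to\mathbb R$ be any convex function. For every $\eta>0$ there are data with one example per task, and a minimizer $\hat W$ of $\mathrm{Err}+\eta R$, such that*
$$\mathcal E(\hat W)>c\,\Phi^2\min\mathcal E.\tag{3}$$
*If $R$ is strictly convex, there is a single such data set on which (3) holds for all $\eta>0$ and all minimizers.*

Part (c) assumes no symmetry or homogeneity of $R$. It also covers jointly convex penalties with auxiliary variables, whenever minimizing over those variables leaves a finite function of $W$.

The theorem rests on two propositions. The first provides a matrix that can be replaced by a much cheaper one, whichever single measurement is made of each task.

**Proposition 1.** *There is a nonzero $\bar W\in\mathbb R^{d\times T}$ with the following property. For all $m_1,\dots,m_T\in\mathbb R^d$ there is a matrix $W'$ such that $\Phi\,\Omega(W')\lesssim\Omega(\bar W)$ and*
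$$\langle m_t,w_t'\rangle=\langle m_t,\bar w_t\rangle,\qquad t=1,\dots,T.\tag{4}$$

**Proposition 2.** *For every $W$ we have $\Omega(W)\lesssim\Phi\,\Omega^{**}(W)$.*

*Proof of Theorem 1.* Given a convex function $R$, let $M$ be a subgradient of $R$ at $\bar W$. Let $W'$ be the matrix that Proposition 1 associates with the columns $m_t$ of $M$.

(a) Take $R=\Omega^{**}$. By (4), $\langle M,W'-\bar W\rangle=0$. Hence
$$\Omega^{**}(\bar W)\le\Omega^{**}(W')\le\Omega(W')\lesssim\Omega(\bar W)/\Phi.$$
Proposition 2 gives the opposite bound.

(b) Since $\Phi\ge1$, for every $W$ we have
$$\mathcal E(\hat W)\lesssim\Phi^2\big(\mathrm{Err}(\hat W)+\gamma\Omega^{**}(\hat W)^2\big)\le\Phi^2\mathcal E(W).$$

(c) For $s>0$, give task $t$ the example
$$x_t=sm_t,\qquad y_t=s\langle m_t,\bar w_t\rangle+\frac{\eta}{2s}.$$
The gradient of $\mathrm{Err}$ at $\bar W$ is $-\eta M$, so $\bar W$ minimizes $\mathrm{Err}+\eta R$. By (4), $\mathrm{Err}(W')=T\eta^2/(4s^2)$. For large $s$ we get $\mathcal E(W')\lesssim\gamma\Omega(\bar W)^2/\Phi^2$, whereas $\mathcal E(\bar W)\ge\gamma\Omega(\bar W)^2>0$. This proves (3).

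Suppose now that $R$ is strictly convex. The function
$$\Delta(W):=R(W)-R(\bar W)-\langle M,W-\bar W\rangle$$
is convex, nonnegative, and zero only at $\bar W$. So there is $\delta>0$ such that $\Delta(W)\le\delta$ implies $\Omega(W)\ge\Omega(\bar W)/2$. Take
$$s=\sqrt{T\gamma}\,\Omega(\bar W)/\delta,\qquad x_t=sm_t,\qquad y_t=s\langle m_t,\bar w_t\rangle .$$
Let $\hat W$ minimize $\mathrm{Err}+\eta R$ for some $\eta>0$. As $\mathrm{Err}(\bar W)=0$, we have $R(\hat W)\le R(\bar W)$, and therefore
$$\Delta(\hat W)\le\sum_t|\langle m_t,\hat w_t-\bar w_t\rangle|\le s^{-1}\sqrt{T\,\mathrm{Err}(\hat W)}.$$
Thus either $\mathrm{Err}(\hat W)>\gamma\Omega(\bar W)^2$ or $\Delta(\hat W)\le\delta$. In both cases $\mathcal E(\hat W)\ge\gamma\Omega(\bar W)^2/4$. On the other hand, $\mathcal E(W')=\gamma\Omega(W')^2\lesssim\gamma\Omega(\bar W)^2/\Phi^2$. □

For $p=1$ and $r\ge2$, the optimal order is attained by an explicit problem.

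**Corollary 1.** *Let $p=1$ and $r\ge2$. Suppose that $(\hat W,\hat D)$ minimizes*
$$\mathrm{Err}(W)+\gamma\,\big\|(\langle w_t,D^+w_t\rangle)_t\big\|_{r/2}\tag{5}$$
*subject to $D\succeq0$, $\operatorname{trace}D\le1$ and $\operatorname{range}W\subseteq\operatorname{range}D$, where $D^+$ is the pseudoinverse. Then $\mathcal E(\hat W)\lesssim\Phi^2\inf\mathcal E$.*

The proof is at the end of Section 5. For $r=2$, problem (5) is the convex problem of [1]. It is convex for every $r\ge2$ when the loss is convex in its second argument, because each term $\langle w_t,D^+w_t\rangle$ is nonnegative and jointly convex [1, proof of Proposition 1].

## 4 Construction of the Hard Matrices

In this section we prove Proposition 1. We may assume that $n$ exceeds a large absolute constant. Otherwise $\Phi\lesssim1$, and we can take any $\bar W\ne0$ and $W'=\bar W$.

Call a matrix *$(j,b)$-flat* if it equals $UA$, where $U$ has $j$ orthonormal columns and every row of $A$ has $r$-norm at most $b$. Such a matrix has $\Omega\le j^{1/p}b$. For $p\le2$ we shall find $\bar W$ and a $(j,b)$-flat solution $W'$ of (4) with
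$$\Omega(\bar W)\gtrsim\Phi\,j^{1/p}b.\tag{6}$$

This also settles the case $p>2$. To see why, put $l=\lfloor d/j\rfloor\ge d/(2j)$ and place the columns of $U$ in $j$ mutually orthogonal subspaces of dimension $l$. In each subspace, choose an orthonormal basis whose vectors all have inner product $l^{-1/2}$ with the corresponding column. Completing these to a basis of $\mathbb R^d$ gives the first of the inequalities
$$\Omega_p(W')\le\sqrt2\,d^{1/p-1/2}\sqrt j\,b,\qquad \Omega_p(\bar W)\ge d^{1/p-1/2}\,\Omega_2(\bar W),\tag{7}$$
and the second is Hölder's inequality. Since $\Phi$ is nonincreasing in $p$, the matrices for $p=2$ serve for all $p>2$. For the rest of the section, $p\le2$.

### 4.1 The Case $r<2$

Kashin's theorem [7] states that for every $\nu\ge1$ there is $Q\in\mathbb R^{\nu\times2\nu}$ with orthonormal rows such that
$$\|Q^\top u\|_1\gtrsim\sqrt\nu\,|u|,\qquad u\in\mathbb R^\nu.\tag{8}$$
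Take $\nu=\lfloor n/4\rfloor$ and let $\bar W$ be $Q$ padded with zeros. Let $P$ be the projection onto the first $\nu$ coordinates. By (8) and Hölder's inequality, $\|\bar W^\top u\|_r\gtrsim\nu^{1/r-1/2}|Pu|$. Every orthonormal basis satisfies
$$\sum_i|Pu_i|^p\ge\sum_i|Pu_i|^2=\nu,\tag{9}$$
so $\Omega(\bar W)\gtrsim\nu^{1/r-1/2}\nu^{1/p}$.

Let $Q'$ consist of $\nu$ rows that complete $Q$ to an orthogonal matrix, and let $E\in\mathbb R^{d\times\nu}$ consist of the first $\nu$ coordinate vectors. Since $d\ge4\nu$, there is $E'\in\mathbb R^{d\times\nu}$ with orthonormal columns that are orthogonal to the columns of $E$ and to $m_1,\dots,m_{2\nu}$. The matrix $EQ+E'Q'$ has orthonormal columns. Padding it with zero columns gives a $(2\nu,1)$-flat matrix $W'$ that satisfies (4), and (6) follows. We record for later use that $PW'=\bar W$.

### 4.2 The Case $r\ge2$

We use $K$ groups of tasks, living on subspaces of geometrically increasing dimension. An orthonormal basis that represents all the tasks exactly must pay for each group separately. To match one measurement per task, a few random features can serve all the groups at once.

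Each group is given by the following lemma, proved in Appendix A.

**Lemma 1.** *Let $h\le\nu$ be positive integers with $h\le r$, and let $N=\lceil25\nu^2e^{4h}\rceil$. There is $H\in\mathbb R^{\nu\times N}$, with columns of length at most $3\sqrt\nu\,N^{-1/r}$, such that $\|H^\top u\|_r\gtrsim\sqrt h\,|u|$ for all $u\in\mathbb R^\nu$.*

Set
$$h=\lceil q/32\rceil,\qquad K=\big\lfloor\min\{p',\ \tfrac14\log_2(n/h)\}\big\rfloor.$$
Then $h\le q$, and $h\le n/16$ because $n$ is large. Hence $K\ge1$ and $\log(n/h)\ge\frac12\log(en/q)$, so that
$$\sqrt h\,K^{1/2-1/r}\gtrsim\Phi.\tag{10}$$
For $k=1,\dots,K$, let $H_k$ be the matrix of Lemma 1 with $\nu=2^kh$. These matrices have at most $2^{K+1}h\le2^{4K}h\le d$ rows in total. Their total number of columns is
$$T_0\lesssim4^Kh^2e^{4h}\le\sqrt n\,e^{6h}\lesssim T^{11/16}.$$
Thus $T_0\le T$ for large $n$. As $h,n\le d$, the same estimate gives
$$\log T_0\lesssim\min\{d,\ 1+\log T\}.\tag{11}$$
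Let $\bar W$ be the block diagonal matrix with blocks $2^{-k}H_k$, padded with zeros to size $d\times T$. Let $P_k$ be the projection onto the $2^kh$ coordinates of $\mathbb R^d$ used by block $k$.

**Lemma 2.** *We have $\Omega(\bar W)\gtrsim h^{1/2+1/p}K$.*

*Proof.* Fix an orthonormal basis $(u_i)$ and put $b_i=\max_k2^{-k}|P_ku_i|$. By Lemma 1, $\|\bar W^\top u_i\|_r\gtrsim\sqrt h\,b_i$. For every $k$,
$$2^kh=\sum_i|P_ku_i|^2\le\sum_i\min\{1,4^kb_i^2\}.$$
Multiplying by $2^{-k}$ and summing over $k$ gives
$$hK\le\sum_i\sum_{k=1}^K\min\{2^{-k},2^kb_i^2\}.$$
The inner sum is at most $2^{K+1}b_i^2$. It is also at most $4b_i$, as one sees by splitting it according to whether $2^{-k}\le b_i$. It is therefore at most
$$4\,b_i^{2-p}(2^Kb_i^2)^{p-1}=4\cdot2^{K(p-1)}b_i^p\le16\,b_i^p,$$
where we used $K\le p'$ and $p\le2$. Hence $\Omega(\bar W)\gtrsim\sqrt h\,(hK)^{1/p}$. Finally, $K\le p'$ implies $K^{1/p'}\le2$, so $K^{1/p}\ge K/2$. □

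**Lemma 3.** *Let $j=\min\{d,\lceil2q\rceil\}$. For all $m_1,\dots,m_T$, the equations (4) have a $(j,b)$-flat solution with $b\lesssim K^{1/2+1/r}$.*

*Proof.* Note that $j\asymp q\asymp h$. Write $\bar W=BC$, where $B=\sum_k(K2^kh)^{-1/2}P_k$ and $C$ has diagonal blocks $(K2^kh)^{1/2}2^{-k}H_k$. Then
$$\|B\|_F=1,\qquad\|B\|_{\rm op}\le h^{-1/2},\qquad\|C\|_{\rm col}\le3hK^{1/2+1/r}.$$
Let $G$ be a $d\times j$ standard Gaussian matrix. Chevet's inequality [13, Section 8.7] gives
$$\mathbb E\|BG\|_{\rm op}\lesssim\|B\|_F+\sqrt j\,\|B\|_{\rm op}\lesssim1.$$
So $\|BG\|_{\rm op}\lesssim1$ with probability at least $3/4$.

Take a QR factorization $BG=VS$, where $V$ has $j$ orthonormal columns. Put $U=VO$, with $O$ uniform on $\mathbf O^j$ and independent of $G$. The columns of $U$ will be the features.

Call task $t$ *active* if $t\le T_0$ and $Bm_t\ne0$. For the other tasks $\langle m_t,\bar w_t\rangle=0$, and we set $a_t=0$. For an active task, almost surely
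$$|U^\top m_t|=|V^\top m_t|\ge|G^\top Bm_t|/\|BG\|_{\rm op}>0.$$
The vector
$$\xi_t:=\frac{|G^\top Bm_t|}{|Bm_t|}\cdot\frac{U^\top m_t}{|U^\top m_t|}$$
is standard Gaussian in $\mathbb R^j$. Indeed, its length is a function of $G$ with the $\chi_j$ distribution, and given $G$ its direction is uniform. We set
$$a_t=\langle m_t,\bar w_t\rangle\,\frac{\operatorname{sign}(U^\top m_t)}{\|U^\top m_t\|_1},\qquad X_t=\frac{j}{3\|\xi_t\|_1}.$$
Then $W'=UA$ satisfies (4). We have $|\langle m_t,\bar w_t\rangle|\le|Bm_t|\,|c_t|$ and $\|U^\top m_t\|_1\ge|Bm_t|\,\|\xi_t\|_1/\|BG\|_{\rm op}$. Consequently
$$\|a_t\|_\infty\le\frac3j\,\|BG\|_{\rm op}\,X_t\,|c_t|.\tag{12}$$

Bounding the Gaussian density by its maximum gives
$$\mathbb P(\|\xi_t\|_1\le\rho)\le(2\pi)^{-j/2}\frac{(2\rho)^j}{j!}\le\Big(\frac{3\rho}j\Big)^j.$$
Thus $\mathbb P(X_t\ge x)\le x^{-j}$, and $\mathbb EX_t^s\le2$ for $0<s\le j/2$. We claim that, with probability at least $3/4$,
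$$\big\|(X_t|c_t|)_{t\text{ active}}\big\|_r\lesssim\|C\|_{\rm col}.\tag{13}$$
If $r\le j/2$, this is Markov's inequality for the $r$-th power of the left side. If $r>j/2$, then either $j=d$, or $q<r$ and hence $q=\min\{d,1+\log T\}$. In both cases (11) gives $\log T_0\lesssim j$. By a union bound, $\max_tX_t\le(4T_0)^{1/j}\lesssim1$ with probability at least $3/4$, which again gives (13).

With positive probability, both (13) and $\|BG\|_{\rm op}\lesssim1$ hold. By (12), every row of $A$ then has $r$-norm $\lesssim\|C\|_{\rm col}/j\lesssim K^{1/2+1/r}$. □

Lemmas 2 and 3, together with (10), give (6). This completes the proof of Proposition 1.

## 5 Recovering Orthonormal Features from the Envelope

In this section we prove Proposition 2 and Corollary 1.

### 5.1 The Case $r<2$

Suppose first that $1<r<2$, and let $W$ have rank $k\ge1$. By Lewis's theorem [8], there is $G\in\mathbb R^{k\times T}$ with the same row space as $W$ whose columns satisfy
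$$\sum_t|g_t|^{r-2}g_tg_t^\top=I.$$
Zero columns are omitted from such sums. Taking traces gives $\sum_t|g_t|^r=k$. Let $\Lambda$ have columns $|g_t|^{r-2}g_t$, with zero columns where $g_t=0$, so that $\Lambda G^\top=I$.

For a unit vector $v$, Hölder's inequality gives
$$\|G^\top v\|_r\le\Big(\sum_t\langle g_t,v\rangle^2|g_t|^{r-2}\Big)^{1/2}\Big(\sum_t|g_t|^r\Big)^{1/r-1/2}\le\Phi.$$
Using $|\langle g_t,v\rangle|\le|g_t|$ and $r'>2$, we also get
$$\|\Lambda^\top v\|_{r'}^{r'}\le\sum_t\langle g_t,v\rangle^2|g_t|^{r-2}=1.$$
By duality, the second estimate shows that $|\Lambda a|\le\|a\|_r$ for all $a\in\mathbb R^T$. The first shows that $\|a\|_r\le\Phi|\Lambda a|$ on the row space of $W$.

The function $Z\mapsto\min_U\|U^\top Z\Lambda^\top\|_{2,p}$ is convex by Section 2.2. It is at most $\Omega$ everywhere, and it is at least $\Omega(W)/\Phi$ at $W$. Hence $\Omega(W)\le\Phi\,\Omega^{**}(W)$.

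This says that $\Omega(\sum_jW_j)\le\Phi\sum_j\Omega(W_j)$ for all finite sums. In that form the inequality passes to the limit $r\to1$.

### 5.2 The Case $r\ge2$, $p\ge2$

From here to the end of the section, $r\ge2$. Clearly $\|BW\|_{\rm col}\le\|B\|_{\rm op}\|W\|_{\rm col}$. If $A$ is formed by stacking matrices $A_k$ vertically, then
$$\big\|(\|A_k\|_{\rm col})_k\big\|_r\le\|A\|_{\rm col}\le\big\|(\|A_k\|_{\rm col})_k\big\|_2.\tag{14}$$
The first inequality follows from $\|\cdot\|_r\le\|\cdot\|_2$, and the second from the triangle inequality for $\|\cdot\|_{r/2}$. In particular, $\|W\|_{\rm col}\le\Omega_2(W)$.

The next lemma is proved in Appendix B.

**Lemma 4.** *Let $\theta$ be uniform on the unit sphere of a $k$-dimensional subspace of $\mathbb R^d$. Then*
$$\mathbb E\|W^\top\theta\|_r^2\lesssim\frac{\min\{q,k\}}k\,\|W\|_{\rm col}^2.$$
*Consequently the subspace has an orthonormal basis with $\sum_i\|W^\top u_i\|_r^2\lesssim\min\{q,k\}\|W\|_{\rm col}^2$.*

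We claim that, for $p\ge2$,
$$d^{1/p-1/2}\|W\|_{\rm col}\le\Omega(W)\lesssim\sqrt q\,d^{1/p-1/2}\|W\|_{\rm col}.\tag{15}$$
The first inequality follows from (14) and Hölder's inequality. For $p=2$, the second is Lemma 4.

For $p>2$ we use a theorem of Zakharov [15], which is needed nowhere else. It states that there is an absolute constant $c_0<1$ such that, for every $d\ge2$, each measurable subset of the unit sphere of $\mathbb R^d$ with normalized measure at least $c_0$ contains an orthonormal basis. By Lemma 4 and Markov's inequality, the bound $\|W^\top u\|_r\lesssim\sqrt{q/d}\,\|W\|_{\rm col}$ holds on such a subset. This proves (15), the case $d=1$ being trivial.

The left side of (15) is convex and $\sqrt q\le\Phi$, so Proposition 2 follows in this case.

### 5.3 The Case $r\ge2$, $p<2$

Put
$$\alpha=\tfrac1p-\tfrac12,\qquad\beta=\tfrac12-\tfrac1r,\qquad\lambda=2^{1/\alpha}\ge4,\qquad\tau=\tfrac12\sqrt\lambda\ge1.$$
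Partition the positive integers into the blocks $I_k=\{i:\lambda^{k-1}<i\le\lambda^k\}$, $k\ge0$. Their sizes satisfy $\lambda^k/2\le|I_k|\le\lambda^k$. For $k\ge-1$ define
$$e_k(W):=\min\{\|W-Z\|_{\rm col}:\operatorname{rank}Z\le\lambda^k\},\qquad\omega_k:=\sqrt{\min\{q,\lambda^{k+1}\}}.$$
Thus $e_{-1}(W)=\|W\|_{\rm col}$, and $e_k(W)=0$ once $\lambda^k\ge n$.

We also use the function
$$F(W):=\min\{\|B\|_F\|C\|_{\rm col}:W=BC\}.$$
For $w$ in the range of $B$, the least value of $|z|^2$ subject to $Bz=w$ is $\langle w,(BB^\top)^+w\rangle$. Hence $B$ may be taken square, the minimum is attained, and $F(W)^2$ is the minimum over $D$ of the norm appearing in (5). We have $F\ge\|\cdot\|_{\rm col}$, and $F$ is a norm. For the triangle inequality, scale two optimal factorizations so that $\|B\|_F=\|C\|_{\rm col}$ in each, place the matrices $B$ side by side, stack the matrices $C$, and use (14).

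The first lemma builds a basis out of low rank approximations.

**Lemma 5.** *We have $\Omega(W)\lesssim\big\|(\omega_k2^ke_k(W))_{k\ge-1}\big\|_p$.*

*Proof.* Let $Z_k$ attain $e_k(W)$, and let $V_k$ be the sum of the ranges of $Z_{-1},\dots,Z_k$. For $k\ge0$, let $\Pi_k$ be the projection onto the orthogonal complement of $V_{k-1}$ in $V_k$. It has rank at most $\lambda^k$. Since $\Pi_kZ_{k-1}=0$, we have $\|\Pi_kW\|_{\rm col}\le e_{k-1}(W)$.

Apply Lemma 4 to $\Pi_kW$ and the range of $\Pi_k$. By Hölder's inequality and $\lambda^{k\alpha}=2^k$, this range has an orthonormal basis with
$$\big\|(\|W^\top u_i\|_r)_i\big\|_p\lesssim2^k\omega_{k-1}e_{k-1}(W).$$
Together these bases span a space containing the range of $W$. Completing them to a basis of $\mathbb R^d$ adds no cost. □

The second lemma controls the approximation errors by $F$.

**Lemma 6.** *Let $1/\sigma=1/2+1/r$. Then $\big\|(\lambda^{k/2}e_k(Y))_{k\ge0}\big\|_\sigma\lesssim F(Y)$ for every $Y$.*

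*Proof.* Take an optimal factorization $Y=BC$. By the singular value decomposition, we may assume that the columns of $B$ are orthogonal with nonincreasing lengths. Let $B_l$ and $C_l$ consist of the columns of $B$ and the rows of $C$ indexed by $I_l$. Then $\|B_{l+1}\|_{\rm op}^2\le2\lambda^{-l}\|B_l\|_F^2$.

Put $z_l=\|B_l\|_F\|C_{l+1}\|_{\rm col}$. By Hölder's inequality and (14), $\|z\|_\sigma\le F(Y)$. The matrix $\sum_{l\le k}B_lC_l$ has rank at most $\lambda^k$, so
$$\lambda^{k/2}e_k(Y)\le\sqrt2\sum_{l\ge k}\lambda^{(k-l)/2}z_l\le\sqrt2\sum_{l\ge k}2^{k-l}z_l.$$
Young's convolution inequality finishes the proof. □

The third lemma decomposes a point in the unit ball of the envelope.

**Lemma 7.** *If $\Omega^{**}(W)\le1$, then $W$ is a finite sum $\sum_{k\ge0}Y_k$ with*
$$\|Y_k\|_{\rm col}\le2^{-k}\kappa_k,\qquad F(Y_k)\le\tau^k\kappa_k,\qquad\|\kappa\|_p\lesssim1.\tag{16}$$
*If $\Omega(W)\le1$, we may also require that $Y_0+\dots+Y_k$ has rank at most $\lambda^k$ for every $k$.*

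*Proof.* The conditions (16) are preserved under convex combinations, so it suffices to treat $W=UA$ with $\|A\|_{r,p}\le1$. Order the rows so that $b_i=\|a^i\|_r$ is nonincreasing. Let $Y_k$ be the contribution of the features indexed by $I_k$, and put
$$\kappa_k=2^k\Big(\sum_{i\in I_k}b_i^2\Big)^{1/2}.$$
The rank condition is clear. The first two bounds in (16) follow from (14) and $|I_k|\le\lambda^k$.

Let $\pi_k=\sum_{i\in I_k}b_i^p$, so that $\sum_k\pi_k\le1$ and $\kappa_0\le1$. For $k\ge1$ and $i\in I_k$ we have $b_i^p\le2\lambda^{1-k}\pi_{k-1}$. Since $b_i^2=b_i^p(b_i^p)^{2\alpha}$,
$$\kappa_k\le2^k\pi_k^{1/2}(2\lambda^{1-k}\pi_{k-1})^\alpha\le3(\pi_{k-1}+\pi_k)^{1/p}.$$
This gives $\|\kappa\|_p\lesssim1$. □

*End of the proof of Proposition 2.* Let $\Omega^{**}(W)\le1$ and take a decomposition satisfying (16). Then $\|W\|_{\rm col}\lesssim1$, which bounds the term $k=-1$ in Lemma 5. For $k\ge0$ put
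$$\epsilon_k=2^ke_k(W),\qquad f_k=\sum_{l>k}2^{k-l}\kappa_l,\qquad g_k=\sum_{l\le k}\tau^{l-k}\kappa_l.$$
By Young's inequality, $\|f\|_p\lesssim1$. We use a subscript $J$ to restrict a sequence to a set $J$.

Call an interval $J=\{k_0,\dots,k_1\}$ *short* if $\tau^{k_1-k_0}\le2$. For such an interval let $S=\sum_{l\le k_1}Y_l$. Then $F(S)\le\tau^{k_1}g_{k_1}$, and
$$\epsilon_k\le\tau^{-k}\lambda^{k/2}e_k(S)+f_k,\qquad k\in J.$$
Since $1/p-1/\sigma\le\beta$, Lemma 6 and Hölder's inequality give
$$\|\epsilon_J\|_p\lesssim|J|^\beta g_{k_1}+\|f_J\|_p.\tag{17}$$

Suppose that $p>1$, and let $\ell$ be the least positive integer with $\tau^\ell\ge2$. Since
$$\log_2\tau=\frac{2(p-1)}{2-p}\ge\frac2{p'},$$
we have $\ell\le\lceil p'/2\rceil\le p'$, and hence $\ell^{1/p'}\le2$. Split the nonnegative integers into consecutive intervals $J_0,J_1,\dots$ of $\ell$ elements each. All of them are short, and
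$$\max_{k\in J_\mu}g_k\le2\sum_{\nu\le\mu}2^{\nu-\mu}\|\kappa_{J_\nu}\|_1\le4\sum_{\nu\le\mu}2^{\nu-\mu}\|\kappa_{J_\nu}\|_p.$$
By Young's inequality, the left side has $p$-norm $\lesssim1$ as a sequence in $\mu$. Summing the $p$-th powers of (17) over these intervals, we conclude that
$$\sup_kg_k\lesssim1,\qquad\|\epsilon\|_p\lesssim\ell^\beta.\tag{18}$$
If $p=1$, then $\tau=1$ and we put $\ell=\infty$. Every interval is then short, and $\sup_kg_k\le\|\kappa\|_1\lesssim1$ still holds.

Finally, consider the interval
$$J^*=\{k\ge0:\lambda^{k+1}>q,\ \lambda^k<n\},$$
which has at most $2\log(en/q)$ elements. If $\ell\le|J^*|$, then Lemma 5 and (18) give $\Omega(W)\lesssim\sqrt q\,\ell^\beta\lesssim\Phi$.

If $\ell>|J^*|$, then $|J^*|\le p'$ and $J^*$ is empty or short. By (17), the indices in $J^*$ contribute $\lesssim\Phi$ to the bound of Lemma 5. Every other index $k\ge0$ has $\epsilon_k=0$ or $\lambda^{k+1}\le q$. For indices of the latter kind, $\epsilon_k\lesssim1$ by (17) with $J=\{k\}$, and the weights $\omega_k$ sum to at most $2\sqrt q$. Again $\Omega(W)\lesssim\Phi$. □

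*Proof of Corollary 1.* Let $p=1$. Since $F$ is a norm and $F(uz^\top)\le\|z\|_r$ for unit vectors $u$, we have $F\le\Omega$. If $F(W)\le1$, then (16) holds with $Y_0=W$, $\kappa_0=1$ and all other terms zero. The preceding proof used only (16), so $\Omega\lesssim\Phi F$. The matrix $\hat W$ minimizes $\mathrm{Err}+\gamma F^2$, and the argument for Theorem 1(b) applies. □

## 6 An Approximate Representer Theorem

The kernel method of [1] relies on the solutions having their columns in the span $\mathcal L$ of all the inputs. We now determine the cost of imposing this condition for general $r$ and $p$. Let
$$\Psi:=\begin{cases}n^{1/r-1/2}&\text{if }r<2,\\ \sqrt q&\text{if }r\ge2.\end{cases}$$

**Theorem 2.** *Let $d,T\ge1$, $r,p\in[1,\infty]$ and $\gamma>0$. For any data and any nonnegative loss,*
$$\inf\{\mathcal E(W):\operatorname{range}W\subseteq\mathcal L\}\lesssim\Psi^2\inf\mathcal E.$$
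*For the square loss there are data for which the left side is positive and $\gtrsim\Psi^2\inf\mathcal E$.*

*Proof.* We first show that
$$\max_{W\ne0,\ P}\ \frac{\Omega(PW)}{\Omega(W)}\asymp\Psi,\tag{19}$$
where $P$ ranges over the orthogonal projections of $\mathbb R^d$.

We begin with the upper bound. Let $r<2$. The norm $\Omega^{**}$ is invariant under left multiplication by orthogonal matrices, and $P$ is the average of $I$ and $2P-I$. Hence
$$\Omega(PW)\lesssim\Psi\,\Omega^{**}(PW)\le\Psi\,\Omega(W).$$
For $r\ge2$ and $p\ge2$, the bound follows from (15). For $r\ge2$ and $p<2$, let $\Omega(W)\le1$. The rank condition in Lemma 7 gives $2^ke_k(PW)\le2^ke_k(W)\le f_k$ for $k\ge0$, and $e_{-1}(PW)\le1$. Lemma 5 then gives $\Omega(PW)\lesssim\sqrt q$.

For the lower bound we may assume that $n$ is large, since otherwise $P=I$ suffices. By (7), it is enough to find, for $p\le2$, a $(j,b)$-flat matrix $W'$ and a projection $P$ with $\Omega(PW')\gtrsim\Psi j^{1/p}b$. For $r<2$ this was done in Section 4.1.

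For $r\ge2$, take $h$ as in Section 4.2. Let $H\in\mathbb R^{h\times N}$ and $Q\in\mathbb R^{h\times2h}$ be given by Lemma 1 and (8) with $\nu=h$. Note that $N\le T_0\le T$ and $2h\le d$. The set $Q[-1,1]^{2h}$ has support function $\|Q^\top u\|_1$, so it contains a ball of radius $\gtrsim\sqrt h$ about the origin. Thus $H=QA$ for a matrix $A$ whose entries have absolute value $\lesssim N^{-1/r}$.

Append rows to $Q$ to obtain $U\in\mathbf O^{2h}$, and let $W'$ be $UA$ padded with zeros. This matrix is $(2h,b)$-flat with $b\lesssim1$. Its projection $PW'$ onto the first $h$ coordinates is $H$ padded with zeros. By Lemma 1 and (9), $\Omega(PW')\gtrsim\sqrt h\,h^{1/p}$. This proves (19).

Projecting onto $\mathcal L$ does not change $\mathrm{Err}$, so (19) gives the first assertion of the theorem. For the second, let $W$ and $P$ attain the maximum in (19), and let $(v_i)$ be an orthonormal basis of the range of $P$. Give task $t$ the examples $(sv_i,\ s\langle v_i,w_t\rangle)$. Then $\inf\mathcal E\le\gamma\Omega(W)^2$. A matrix $Z$ with range in $\mathcal L$ has $\mathrm{Err}(Z)=s^2\|Z-PW\|_F^2$, so the restricted infimum tends to $\gamma\Omega(PW)^2$ as $s\to\infty$. □

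## 7 Discussion

We have determined, up to absolute constants, how the convexity theorem and the representer theorem of [1] degrade under mixed norms. For $r<2$ they fail by the same polynomial factor. For fixed $2<r<\infty$ and $p=1$ they separate: the representer theorem holds up to a constant, while the loss from convexity grows as a power of $\log n$.

Earlier extensions of [1] that we know of concern exact statements. The spectral framework of [3] contains the Schatten norms, which correspond here to $r=2$. The regularizers with an exact multi-task representer theorem are characterized in [2], and Theorem 2 measures how far the regularizers (1) are from having one.

For $p=1$, the envelope $\Omega^{**}$ is one of the decomposition norms of Bach, Mairal and Ponce [4]. They observed that convexification yields trivial dictionaries under the 1-norm, and they compared convex and non-convex formulations experimentally. Theorem 1 gives a sharp worst-case comparison with orthonormal dictionaries, and it covers all convex regularizers.

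The nearest quantitative result we know of is that of Bandeira, Mixon and Steinerberger [5]. It gives a gap of order $\sqrt T$ between the entrywise 1-norm of $W^\top W$ and the complex analogue of $\Omega(W)^2$, for $(r,p)=(1,2)$ and unrestricted $d$. Their benchmark is different from the convex envelope, and our results do not decide their problem.

Several of our tools are classical. For $r<2$, Theorem 1(a) is a fairly direct application of the theorems of Kashin [7] and Lewis [8]. The bounded coefficients in Section 6 form a Kashin representation in the sense of [9]. Lemmas 6 and 7 follow the pattern of the Jackson and Stechkin estimates of approximation theory [6]. Factorization norms such as $F$ are familiar from semidefinite relaxations of operator norms [11]. To our knowledge, the matching bounds for $r>2$, and the passage to arbitrary convex regularizers with one example per task for every $r$, are new.

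The results have a definite scope. They concern the worst-case value of the objective, and it remains open whether similar separations hold for the prediction error under random designs. The lower bound does not cover regularizers that depend on the data, or non-convex processing of the convex solution. We also do not claim that $\Omega^{**}$ can be computed efficiently. An explicit program of optimal order for $r>2$ that works uniformly over $1<p<2$, as (5) does for $p=1$, would be of interest.

## A Proof of Lemma 1

Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^\nu$, and fix a unit vector $u$. Consider the event that $\sqrt h\le\langle g_t,u\rangle\le2\sqrt h$ and that the component of $g_t$ orthogonal to $u$ has squared length at most $2\nu$. By independence and Markov's inequality, its probability is at least
$$\tfrac12\sqrt{h/(2\pi)}\;e^{-2h}\ge e^{-4h}.$$
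On this event, $|g_t|\le3\sqrt\nu$. By Chernoff's bound, the probability that it occurs for fewer than $Ne^{-4h}/2$ indices is at most $\exp(-Ne^{-4h}/8)<e^{-3\nu^2}$.

The unit sphere has a $1/(6\sqrt\nu)$-net with at most $(1+12\sqrt\nu)^\nu\le e^{3\nu^2}$ points. So there is a realization in which the event occurs for at least $Ne^{-4h}/2$ indices at every point of the net. Replace by zero each $g_t$ that is longer than $3\sqrt\nu$. Then, for every unit vector $u$, at least $Ne^{-4h}/2$ indices satisfy
$$\langle g_t,u\rangle\ge\sqrt h-\tfrac12\ge\tfrac12\sqrt h.$$
Let $H$ have columns $N^{-1/r}g_t$. Since $h\le r$,
$$\|H^\top u\|_r\ge\tfrac12\sqrt h\,\big(\tfrac12e^{-4h}\big)^{1/r}\ge\tfrac14e^{-4}\sqrt h.\qquad\square$$

## B Proof of Lemma 4

Since $k\le d$, we have $\min\{q,k\}=\min\{k,\ r,\ 1+\log T\}$. We prove the three corresponding bounds.

First, $\|W^\top\theta\|_r\le\|W\|_{\rm col}$ for every unit vector $\theta$.

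For the other two we use the standard estimate [13, Section 3.4]
$$\big(\mathbb E|\langle\theta,w\rangle|^s\big)^{1/s}\lesssim\sqrt{s/k}\,|w|,\qquad s\ge2.$$
With $s=r<\infty$, it gives
$$\mathbb E\|W^\top\theta\|_r^2\le\big(\mathbb E\|W^\top\theta\|_r^r\big)^{2/r}\lesssim\frac rk\,\|W\|_{\rm col}^2.$$
Finally,
$$\|W^\top\theta\|_r\le\|W\|_{\rm col}\max_{t:\,w_t\ne0}\frac{|\langle\theta,w_t\rangle|}{|w_t|}.$$
With $s=2+\log T$, the second moment of this maximum is $\lesssim T^{2/s}s/k\lesssim(1+\log T)/k$.

The last assertion of the lemma follows by averaging over a uniformly random orthonormal basis of the subspace. □

## References

1. A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 73(3):243–272, 2008.
2. A. Argyriou, C. A. Micchelli, and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *Journal of Machine Learning Research*, 10:2507–2529, 2009.
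3. A. Argyriou, C. A. Micchelli, M. Pontil, and Y. Ying. A spectral regularization framework for multi-task structure learning. In *Advances in Neural Information Processing Systems 20*, 2008.
4. F. Bach, J. Mairal, and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.
5. A. S. Bandeira, D. G. Mixon, and S. Steinerberger. A lower bound for the Balan–Jiang matrix problem. arXiv:2405.06154, 2024.
6. R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
7. B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11:317–333, 1977.
8. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.
9. Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56(7):3491–3501, 2010.
10. A. Maurer, M. Pontil, and B. Romera-Paredes. Sparse coding for multitask and transfer learning. In *Proceedings of the 30th International Conference on Machine Learning*, 2013.
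11. Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.
12. B. A. Turlach, W. N. Venables, and S. J. Wright. Simultaneous variable selection. *Technometrics*, 47(3):349–363, 2005.
13. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
14. J. Vogt and V. Roth. A complete analysis of the $\ell_{1,p}$ group-lasso. In *Proceedings of the 29th International Conference on Machine Learning*, 2012.
15. D. Zakharov. Spherical sets avoiding orthonormal bases. arXiv preprint, 2023.
16. J. Zhang, Z. Ghahramani, and Y. Yang. Learning multiple related tasks using latent independent component analysis. In *Advances in Neural Information Processing Systems 18*, 2006.
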